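# SEX BEATS THE MARKET: HOW MANY CLONES IS A FINITE SEXUAL POPULATION WORTH?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Edhan, Hellman, and Sherill-Rofe (2015) states that a sexual population with a long genome outgrows a bounded sample of asexual clones, provided that it "beats the market" by growing faster than a random genotype. We derive this proviso from the exact two-parent dynamics, for stochastically changing landscapes in which each of $\ell$ loci has total effect $O(1/\ell)$. Epistasis may have any sign and may account for all the variance. For $N$ between $\ell^{1/2+\gamma}$ and $\ell^{3/2-\gamma}$, a sexual population of size $N$ outgrows, with high probability, the best of $\exp(c\min\{N^2/\ell,\ \ell^3/N^2\})$ clones. When $N=o(\ell)$, the sharp threshold for the logarithm of the number of clones is $N^2\sigma^2/2$, where $\sigma^2$ is the variance of the genotypic growth rates. The power of $\ell$ in the bound is optimal throughout the range, so the guaranteed advantage of sex peaks at an intermediate population size.

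**Keywords:** Evolution, Sexual Reproduction, Epistasis, Finite Populations

## 1. INTRODUCTION

Consider two populations founded from the same gene pool. The asexual one buys $k$ random genotypes and holds them, so in the long run it can do no better than its best initial purchase. The sexual one holds $N$ genotypes at a time and trades them for recombinants in every generation. How large must $k$ be for holding to match trading?

This investment view is due to Edhan, Hellman, and Sherill-Rofe (2015), henceforth EHS. Their Theorem 6 states that, for bounded $k$, sex wins with probability tending to one as the number of loci $\ell$ grows. It has two hypotheses. *Vanishing selection variation* makes the growth rate of a random genotype concentrate around its mean, the market rate. *Beating the market* says that the sexual growth rate exceeds this mean.

The second hypothesis concerns the outcome of evolution, and most of the difficulty lies there. Once a margin over the market is known, concentration handles the clones. The journal version (Edhan, Hellman, and Sherill-Rofe (2017)) supports the advantage of sex with simulations.

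Theorem 1 establishes the margin from assumptions on the landscapes alone. Theorem 3, our main result, converts it into a number of clones. If $N=\ell^\alpha$ with $1/2<\alpha<3/2$, then sex outgrows the best of
$$\exp\big(c\,\ell^{\,1-2|\alpha-1|}\big)$$
clones. For $\alpha<1$ we find the sharp constant on every admissible landscape. For $\alpha>1$, Theorem 4 shows that the decline in the exponent really occurs.

Our hypotheses and those of EHS are not nested. We drop the assumption that sex beats the market, but we require more regularity of the landscapes and exclude lethal genotypes. We also hold the population size fixed. We do not use their identification of finite with infinite population growth rates, which fails at fixed size (Example 1).

The closest earlier work is in quantitative genetics. Robertson (1960) found that, when drift dominates at each locus, the total response to selection is $N$ times the initial additive variance. Paixão and Barton (2016) extended this approximation to epistasis, using the conversion of epistatic into additive variance by drift (see Barton and Turelli (2004)). The formula $N\sigma^2$ in Theorem 1(b) is therefore theirs. We prove it as a limit in probability for the individual-based process run to fixation. Theorem 1(a) also covers sizes at which drift no longer dominates.

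Related rigorous results work in other regimes. Barton, Etheridge, and Véber (2017) derive the infinitesimal model, with error bounds that grow with the number of generations. Courau, Lambert, and Schertzer (2025) obtain a mean-field limit of a diffusion model on bounded time intervals. Their log fitness is quadratic in one additive trait, and their population-scaled recombination rate is much larger than $\ell^2$. Livnat et al. (2014) show that sampling variance turns into fitness gain for Boolean traits, assuming weak selection and linkage equilibrium. Baum, Boneh, and Garrett (2001) analyse the advantage of recombination on additive problems. Here linkage equilibrium is not assumed, and the main work is to control its failure all the way to fixation.

The proof resembles an audit. The founders own a stock of variance $\sigma^2$, all of which is spent by the time of fixation. Each unit spent by drift earns $N$ units of growth. Selection can also destroy variance, but to destroy a fixed fraction of it, selection must itself earn growth of order at least $\ell/N$. Either way the population beats the market.

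## 2. PRELIMINARIES

**2.1. Alleles and Genotypes.** We consider a sequence of models with $\ell\to\infty$ and a fixed constant $K$. The letters $c,C$ denote positive constants independent of $\ell$.

The set of alleles $\mathcal A$ is partitioned into loci $L_1,\dots,L_\ell$, with $2\le|L_j|\le K$. A *genotype* is a vector $x\in\{0,1\}^{\mathcal A}$ with exactly one $1$ in each locus. An *allelic frequency* $q$ is a convex combination of genotypes, and $q^*$ is the mean of a uniformly random genotype.

Put $h_i=q_i(1-q_i)$ and $H=\sum_ih_i$, and let $\bar h_i$ be the sum of $h_m$ over the locus of $i$. Define the matrix $D(q)$ by $D_{im}=q_m(\delta_{im}-q_i)$ if $i,m$ share a locus, and $D_{im}=0$ otherwise. It is the covariance matrix of a genotype with independent loci and mean $q$.

**Definition 1.** For polynomials $U$ and $W=\sum_\alpha c_\alpha q^\alpha$, set
$$\langle U,W\rangle=\nabla U^{\top}D\,\nabla W,\qquad \|W\|_n=\ell\,\max_{i\in\mathcal A}\sum_{\alpha:\,\alpha_i>0}|\alpha|^n|c_\alpha| .$$
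A *landscape polynomial* is one that has degree at most one in the variables of each locus. ◆

Every function of the genotype is given by a landscape polynomial. Its value at $q$ is its mean under independent loci with frequencies $q$.

**2.2. Viability Landscapes.** At time $t$, genotype $x$ has a random viability $v^t_x\in(0,1]$ and log growth $f^t(x)=\ln(\zeta v_x^t)$, where $\zeta$ is the number of zygotes per capita. The landscapes are adapted to a filtration $(\mathcal E_t)$, the *environment*, which is independent of the randomness used in reproduction. We assume throughout:

- **(A1)** Each $f^t$ is a landscape polynomial with $\|f^t\|_6\le K$.
- **(A2)** There is a nonrandom landscape polynomial $\Psi$, with $\|\Psi\|_6\le K$, such that $\frac1n\sum_{t<n}f^t(x)\to\Psi(x)$ a.s. for every $x$, and
$$\Big\|\sum_{\tau=t}^{n}\mathbb E[f^\tau-\Psi\mid\mathcal E_{t-1}]\Big\|_6\le K\qquad\text{for all }t\le n.$$
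- **(A3)** The variance $\sigma^2$ of $\Psi$ at a uniformly random genotype is at least $1/(K\ell)$.

The *market rate* is $\bar\Psi=\Psi(q^*)$.

Assumption (A1) implies vanishing selection variation. It is the scaling in which viability ratios between genotypes stay bounded but need not approach one. It covers averages of $\ell$ arbitrary bounded terms, provided each term involves boundedly many loci and each locus appears in boundedly many terms. It also covers fixed polynomials in such averages.

Assumption (A2) holds for constant and i.i.d. environments. After enlarging $K$, it also holds for environments driven by a fixed finite irreducible Markov chain, including periodic ones. Assumption (A3) says that $\sigma^2$ has the largest order that the other assumptions allow.

**Lemma 1.**

*(a) Suppose $\|W\|_4=O(1)$, and let $W_{i_1\dots i_n}=\sup_{[0,1]^{\mathcal A}}|\partial_{i_1}\cdots\partial_{i_n}W|$. Then $\sum_{i_2,\dots,i_n}W_{i_1\dots i_n}\le C/\ell$ for $1\le n\le4$, and $\langle W,W\rangle\le CH/\ell^2$.*

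*(b) $\|\langle U,W\rangle\|_4\le C\|U\|_5\|W\|_5/\ell$.*

*(c) The variance $V(q)$ of $\Psi$ under independent loci with frequencies $q$ is a polynomial with $\|\ell V\|_5\le C$ and $\operatorname{tr}(D\nabla^2V)=-2\langle\Psi,\Psi\rangle$.*

All proofs are in the Appendix.

## 3. FINITE SEXUALLY REPRODUCING POPULATIONS

**3.1. Sexual Reproduction Model.** Generation $t$ consists of genotypes $x_t^1,\dots,x_t^N$, where $2\le N\le\ell^{3/2}$. Their mean is $q_t$, and $P$ denotes averaging over the current generation. The founders, at $t=0$, are independent and uniform.

Each member of generation $t+1$ independently makes two independent choices of parent, choosing $a$ with probability $w_a\propto e^{f^t(x_t^a)}$. At each locus it copies one of the two parents according to an independent fair coin.

Almost surely some genotype $G$ eventually fixes. The long-run growth rate is then
$$\Psi_S:=\lim_{n\to\infty}\frac1n\sum_{t<n}\ln\Big(\frac1N\sum_a e^{f^t(x_t^a)}\Big)=\Psi(G).$$

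**3.2. Pedigrees and Linkage.** Fix $\varepsilon\in(0,1/4)$, and put
$$\eta=\ell^{-1/2+\varepsilon},\qquad s=\lceil\ln^2\ell\rceil,\qquad T=\ell^5 .$$
In the *clipped process*, $w_a\propto\exp\chi(f^t(x_t^a)-Pf^t)$, where $\chi$ truncates to $[-\eta,\eta]$. Hence
$$e^{-2\eta}\le Nw_a\le e^{2\eta}.\tag{1}$$
Lemmas 2–6 concern this process. Let $\mathcal F_t$ contain the whole environment and the history through generation $t$. For $t<0$ it contains only the environment, and $q_t=q^*$.

**Definition 2.** For a given $t$, a prime denotes a value at time $t-s$, and $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F_{t-s}]$. For $\mathcal F_{t-s}$-measurable $B$, write $Z=\tilde O(B)$ if, for every $p\ge1$ and $\delta>0$,
$$(\mathbb E'|Z|^p)^{1/p}\le\ell^\delta B$$
for large $\ell$, uniformly in $t$, in all indices, and in the conditioning. An event is *overwhelming* if its complement has probability smaller than every power of $1/\ell$. ◆

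Such bounds can be added and multiplied, and they pass to maxima over polynomially many indices. They imply that $|Z|\le\ell^\delta B$ is overwhelming for every $\delta>0$.

Let $M_\tau$ be the stochastic matrix whose row $a$ puts mass $1/2$ on each parent choice of individual $a$ of generation $\tau$. For $n\le\min(s,t)$, put $\Pi_n=M_t\cdots M_{t-n+1}$, with $\Pi_0=I$.

**Lemma 2.** *The following hold for any adapted weights satisfying (1).*

*(a) The column sums of $\Pi_n$ are $\tilde O(1)$. For $t-s\le\tau\le t$,*
$$h_i(q_\tau)=\tilde O(h_i'),\qquad q_{\tau,i}-q_i'=\tilde O\big(\eta h_i'+\sqrt{h_i'/N}\big).$$

*(b) The entries of $\Pi_n$ are $\tilde O(2^{-n}+1/N)$.*

*(c) If $t\ge s$, any two rows of $\Pi_s$ differ by $\tilde O(\ell^{-10})$ in total variation.*

**Lemma 3.** $\max_{a,b}|f^t(x_t^a)-f^t(x_t^b)|=\tilde O(\ell^{-1/2})$.

Consequently the clipped and true processes can be coupled to agree up to time $T$ with overwhelming probability.

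The next lemma says that an allele is almost uncorrelated with any function of the rest of the genome, and that the conditional mean of the covariance is smaller still.

**Lemma 4.** *Let $i\in L_j$. Suppose $c_1,\dots,c_N$ are determined by $\mathcal F_{t-s}$ and the alleles of generation $t$ outside $L_j$, with $\sum_ac_a=0$ and $|c_a|\le1/N$. Then $Z=\sum_ac_ax^a_{t,i}$ satisfies*
$$Z=\tilde O\big(\sqrt{h_i'/N}\big),\qquad \mathbb E'Z=\tilde O\big(\ell^{-1}\sqrt{h_i'\bar h_i'}\big).$$

**3.3. Allelic Frequency Dynamic.** Let $\mu_t=\sum_aw_ax_t^a$. Define the linkage error $e_t$ and the sampling noise $\xi_t$ by
$$\mu_t=q_t+D(q_t)\nabla f^t(q_t)+e_t,\qquad q_{t+1}=\mu_t+\xi_t.$$

**Lemma 5.** $e_{t,i}=\tilde O\big(\eta\sqrt{h_i'/N}\big)$ *and* $\mathbb E'e_{t,i}=\tilde O\big(\eta(\ell^{-1}+N^{-1})\sqrt{h_i'\bar h_i'}\big)$.

**Lemma 6.** *Given $\mathcal F_t$, let $\Sigma_t$ be the covariance matrix of one member of generation $t+1$. Then $\|\Sigma_t\|_{\rm op}=\tilde O(1+\ell/N)$.*

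These estimates lead to a comparison with the Wright–Fisher operator
$$\mathcal LW=\langle W,\Psi\rangle+\frac1{2N}\operatorname{tr}(D\nabla^2W).$$

**Proposition 1.** *Suppose $\ell^{1/2}\le N\le\ell^{3/2}$. Let $W$ be nonrandom with $\|W\|_5=O(1)$, and put*
$$r_\tau=\frac{H(q_\tau)}{N\ell},\qquad\kappa_\tau=\frac1\ell\sqrt{H(q_\tau)\,\langle W,W\rangle(q_\tau)}.$$
*For every $\delta>0$, with probability tending to one, for all $t\le T$,*
$$\Big|W(q_t)-W(q^*)-\sum_{\tau<t}\mathcal LW(q_\tau)\Big|\le\ell^{-1/2+\delta}\Big(1+\sum_{\tau<t}(r_\tau+\kappa_\tau)\Big).$$

Sums over $\tau<t$ start at $0$. The error accumulates in proportion to the remaining genetic diversity, rather than to elapsed time. This is what lets us follow the population to fixation.

**3.4. Growth Rates.**

**Theorem 1.** *Fix $\gamma>0$ and suppose $\ell^{1/2+\gamma}\le N\le\ell^{3/2-\gamma}$.*

*(a) There is $c_1=c_1(K)>0$ such that, with probability tending to one, fixation occurs before time $T$ and*
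$$\Psi_S-\bar\Psi\ge c_1\min\{N/\ell,\ \ell/N\}.$$

*(b) If $N=o(\ell)$, then $(\Psi_S-\bar\Psi)/(N\sigma^2)\to1$ in probability.*

**Example 1.** Let $\ell$ be even, code two alleles per locus by $z_j=\pm1$, and take
$$f^t=\Psi=\bar\Psi+\frac1\ell\sum_{j\le\ell/2}z_{2j-1}z_{2j}.$$
In an infinite population started from the uniform distribution, the pairs stay independent and all allelic frequencies stay at $1/2$. With $u=\tanh(1/\ell)$, the correlation $y$ within a pair follows $y\mapsto(y+u)/(2+2yu)$, so it stays in $[0,u]$. The margin over the market is therefore $O(1/\ell)$. By Theorem 1, a population of size $N=\ell$ has a margin bounded away from zero. ◆

## 4. FINITE ASEXUALLY REPRODUCING POPULATIONS

The asexual population has $k$ independent uniform founders, drawn independently of the sexual population. As in EHS, there is no mutation, and the population is credited with the growth rate $\Psi_A$ of its best founder. Random loss of clones could only lower this rate.

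**Theorem 2.**

*(a) For $y>0$, $\ \mathbb P(\Psi_A-\bar\Psi\ge y)\le k\exp(-\ell y^2/2K^2)$.*

*(b) If $k\to\infty$ and $\ln k=o(\ell)$, then $(\Psi_A-\bar\Psi)/(\sigma\sqrt{2\ln k})\to1$ in probability.*

The proof uses standard concentration and moderate deviation arguments.

## 5. WHY SEX

**5.1. Absolute Advantage for Sexual Reproduction.**

**Theorem 3.** *Fix $\gamma>0$ and suppose $\ell^{1/2+\gamma}\le N\le\ell^{3/2-\gamma}$.*

*(a) There is $c_2=c_2(K)>0$ such that $\mathbb P(\Psi_S>\Psi_A)\to1$ whenever*
$$\ln k\le c_2\min\{N^2/\ell,\ \ell^3/N^2\}.$$

*(b) Suppose $N=o(\ell)$ and fix $\delta\in(0,1)$. Then*
$$\mathbb P(\Psi_S>\Psi_A)\to\begin{cases}1&\text{if }\ln k\le(1-\delta)N^2\sigma^2/2,\\[2pt]0&\text{if }\ln k\ge(1+\delta)N^2\sigma^2/2.\end{cases}$$

In particular, $\ell$ sexual individuals outgrow $e^{c_2\ell}$ clones. This is optimal up to the value of $c_2$, since $\ell K^\ell$ founders include a best genotype with probability tending to one.

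Vanishing selection variation cannot simply replace (A1). The constant landscape $\bar\Psi+z_1/\sqrt\ell$ has that property and has variance $1/\ell$. Yet $k$ clones include a best genotype with probability $1-2^{-k}$.

**5.2. Limits of the Advantage.** A large population can respond to a small additive incentive before drift has exposed a more valuable interaction. By responding, it can switch that interaction off.

**Theorem 4.** *Let $N=\lfloor\ell^\alpha\rfloor$ with $1<\alpha<3/2$, and let $\lambda>3-2\alpha$. For some $K$ there are constant environments satisfying (A1)–(A3) in which $\mathbb P(\Psi_S>\Psi_A)\to0$ whenever $\ln k\ge\ell^\lambda$.*

Below the range of Theorem 3, a sexual population is worth no more than a single clone.

**Proposition 2.** *If $N\le\ell^{1/2-\gamma}$ for a fixed $\gamma>0$, then $\mathbb P(\Psi_S>\Psi_A)\le1/(k+1)+o(1)$.*

**5.3. Conclusion.** Let $N=\lfloor\ell^\alpha\rfloor$ with $1/2<\alpha<3/2$. The supremum of those $\lambda$ for which sex outgrows $\exp(\ell^\lambda)$ clones in every admissible environment is exactly $1-2|\alpha-1|$. This advantage requires neither a changing environment nor a particular sign of epistasis.

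## 6. POSSIBLE DIRECTIONS FOR FURTHER RESEARCH

1. Find the threshold constant when $N/\ell$ has a positive finite limit.
2. Compare populations of equal size when $N\ge\ell^{3/2}$, a range not covered here.
3. Allow mutation, lethal genotypes, or a linear genetic map.

## 7. APPENDIX

**7.1. Proofs of the Lemmas.** Put $\vartheta=e^{2\eta}$, so that $\vartheta^{ps}\to1$ for fixed $p$. We often use the fact that $h_i(q_\tau)$ is either zero, in which case it stays zero, or at least $1/(2N)$. In particular, complements of overwhelming events do not affect $\tilde O$ bounds on polynomially bounded quantities.

**Proof of Lemma 1.** (a) The derivative of $q^\alpha$ is at most $\alpha_{i_1}\cdots\alpha_{i_n}$, and summing gives the first claim. The second follows from $\sum_m|D_{im}|=2h_i$.

(b) Write $\alpha(L_j)=\sum_{i\in L_j}\alpha_i$. The polynomial $\langle q^\alpha,q^\beta\rangle$ involves only variables of $\alpha$ or $\beta$. Its degree is at most $2|\alpha||\beta|$, and its absolute coefficients sum to at most $2\sum_j\alpha(L_j)\beta(L_j)$. If $c_\beta$ are the coefficients of $W$, then
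$$\sum_\beta|c_\beta||\beta|^n\sum_j\alpha(L_j)\beta(L_j)\le K|\alpha|\,\|W\|_{n+1}/\ell.$$
Take $n=4$ and sum over the monomials $\alpha$ of $U$ that contain a given allele. Then exchange the roles of $U$ and $W$.

(c) The covariance of two landscape monomials vanishes unless they meet a common locus, and it obeys the degree and coefficient bounds just used. Taking $n=5$ gives the norm bound. Finally, $V+\Psi^2$ is a landscape polynomial, and $\operatorname{tr}(D\nabla^2\,\cdot)$ annihilates landscape polynomials. ■

**Proof of Lemma 2.** (a) Let $y_\tau\in[0,1]^N$ be adapted. Suppose that, given $\mathcal F_\tau$, the coordinates of $y_{\tau+1}$ are independent with mean $\sum_aw_ay_\tau(a)$. For $S_\tau=\sum_ay_\tau(a)$ and $0\le\lambda\le1$,
$$\mathbb E[e^{\lambda S_{\tau+1}}\mid\mathcal F_\tau]\le e^{\vartheta\lambda(1+\lambda)S_\tau}.$$
Since $\vartheta^s(1+1/s)^s<4$, iteration gives $\mathbb E[e^{S_{\tau+n}/4s}\mid\mathcal F_\tau]\le e^{S_\tau/s}$ for $n\le s$. Thus $(S_{\tau+n}-4S_\tau)/4s$ has an exponential upper tail.

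Taking $y$ to be the fraction of ancestry from one individual bounds the column sums. Taking $y=x_i$ or $y=1-x_i$ bounds $h_i$. (If $t<s$, then $h_i'\ge1/(2K)$ and that bound is trivial.) Moreover, (1) and Bernstein's inequality give
$$|\mu_{\tau,i}-q_{\tau,i}|\le C\eta h_i(q_\tau),\qquad \mathbb E[|\xi_{\tau,i}|^p\mid\mathcal F_\tau]^{1/p}\le C_p\sqrt{h_i(q_\tau)/N}.\tag{2}$$
The second bound also applies to $q_0-q^*$. Summing over $\tau$ completes (a).

(b) Expand $\Pi_n(a,b)^p$ over $p$-tuples of ancestral paths. Each tuple prescribes at most $pn$ parent choices. By (1), the expectation is at most $\vartheta^{pn}$ times its value under uniform parent choice. That value is the probability that $p$ independent random walks from $a$, up a uniform pedigree, all end at $b$.

Run the walks in turn, revealing parent choices as they are used. Call a new choice a *collision* if it lands on an individual already visited. Each new choice collides with conditional probability at most $p/N$. So the probability of at least $p$ collisions is at most $(p^2n/N)^p$.

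With fewer collisions, the revealed graph is a tree plus fewer than $p$ edges, and it has at most $2^p$ paths from $a$ to $b$. The next walk follows one of them with probability at most $2^{p-n}$. To reach $b$ in any other way, its last new choice must land on $b$ or on a visited individual, which has probability at most $pn/N$. Hence
$$\mathbb E'\Pi_n(a,b)^p\le\vartheta^{pn}\big[(2^{p-n}+pn/N)^p+(p^2n/N)^p\big].$$

(c) Under the update $y\mapsto M_\tau y$, the conditional expectation of the empirical variance of $y$ is multiplied by at most $\vartheta/2\le2/3$. Apply this to each column, and note that $(2/3)^s$ is smaller than every power of $1/\ell$. ■

**Proof of Lemma 3.** Let $X_\tau$ be the matrix with rows $x_\tau^a$. Put $\bar X_\tau=M_\tau X_{\tau-1}$, and let all rows of $\bar X_0$ equal $q^*$. Given $\mathcal F_{\tau-1}$ and the parent choices, the alleles in $X_\tau$ are independent across individuals and loci, with mean $\bar X_\tau$.

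For a fixed probability row vector $\pi$, the conditional mean of $f^t(\pi X_\tau)$ is therefore $f^t(\pi\bar X_\tau)$. Changing one locus of individual $b$ changes $f^t(\pi X_\tau)$ by at most $2K\pi_b/\ell$. By McDiarmid's inequality,
$$|f^t(\pi X_\tau)-f^t(\pi\bar X_\tau)|\le\lambda|\pi|_2\,\ell^{-1/2}$$
except with probability $2e^{-\lambda^2/2K^2}$.

Take $\tau=t-n$, $\nu=\min(2^n,N)$ and $\lambda=s\sqrt\nu$. At most $(2^n+N)^\nu\le e^{2s\nu}$ probability vectors have entries in $2^{-n}\mathbb Z$. So with overwhelming probability the bound holds for all of them, including the rows of $\Pi_n$. For those rows $|\pi|_2^2=\tilde O(1/\nu)$ by Lemma 2(b), and the difference is $\tilde O(\ell^{-1/2})$.

Telescoping over $n$ gives
$$f^t(x_t^a)=f^t\big((\Pi_sX_{t-s})_a\big)+\tilde O(\ell^{-1/2}),$$
and Lemma 2(c) finishes the proof. If $t<s$, the telescoping ends at $f^t(q^*)$ instead. ■

**Proof of Lemma 4.** We make one locus neutral and compare, in the spirit of the cavity method. Relative entropy between selected and neutral histories is also used by Hledík, Barton, and Tkačik (2022).

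Assume $h_i'>0$, since otherwise $Z=0$. Let $o$ be a most frequent allele of $L_j$ at time $t-s$, and let $x^\circ$ be $x$ with its allele at $L_j$ replaced by $o$. Given $\mathcal F_{t-s}$, let $\mathbb P^\circ$ be the law up to time $t$ when parents are chosen with the clipped weights $w^\circ$ computed from the genotypes $x^\circ$.

Since $\chi$ is 1-Lipschitz, at time $\tau$ we have $w_a\propto w_a^\circ e^{u_a}$, where
$$|u_a|\le\frac C\ell\big((1-x^a_{\tau,o})+(1-q_{\tau,o})\big).$$
The chi-square divergence of one parent choice is thus at most $C(1-q_{\tau,o})/\ell^2$. There are at most $2Ns$ choices, and $\mathbb E'(1-q_{\tau,o})\le\vartheta^s(1-q_o')\le2\bar h_i'$. The likelihood ratio $\Lambda$ and the relative entropy of $\mathbb P'$ with respect to $\mathbb P^\circ$ therefore satisfy
$$\mathbb E^\circ\Lambda^2\le(1+C/\ell^2)^{2Ns}\le2,\qquad \mathrm{KL}\le CNs\,\bar h_i'/\ell^2.\tag{3}$$

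Now decompose
$$Z=(c\Pi_sX_{t-s})_i+\sum_{n<s}\sum_b(c\Pi_n)_b\,(X_{t-n}-\bar X_{t-n})_{b,i}.$$
Lemma 2 applies under $\mathbb P^\circ$. Since $\sum_ac_a=0$, the first term is $\tilde O(\ell^{-10})$. If $t<s$, that term is absent and the sum stops at the founders.

Under $\mathbb P^\circ$, the inheritance coins and founder draws at $L_j$ are independent of the pedigree and the other loci. Conditionally on these, the double sum is a martingale when its terms are ordered by time. Its coefficients are $\tilde O(1/N)$ by Lemma 2(a).

A term from generation $\tau\ge1$ vanishes unless the two parents differ in $x_i$. Given $\mathcal F_{\tau-1}$, the number of such terms is binomial with mean at most $CNh_i(q_{\tau-1})$. So each generation contributes $\tilde O(Nh_i')$ nonzero terms, as do the founders when $t<s$. Burkholder's inequality gives $Z=\tilde O(\sqrt{h_i'/N})$ under $\mathbb P^\circ$, and $\mathbb E^\circ Z=\tilde O(\ell^{-10})$.

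By (3) and Cauchy–Schwarz, the moment bounds transfer to $\mathbb P'$. The squared Hellinger distance is at most the relative entropy, so
$$|\mathbb E'Z-\mathbb E^\circ Z|\le\big(2\mathbb E'Z^2+2\mathbb E^\circ Z^2\big)^{1/2}\,\mathrm{KL}^{1/2}=\tilde O\big(\ell^{-1}\sqrt{h_i'\bar h_i'}\big).\qquad■$$

**Proof of Lemma 5.** Keep the notation of the last proof and omit the index $t$. Put
$$\varphi(x)=f(x)-f(x^\circ)=\sum_{m\in L_j}x_mu_m(x),\qquad u_m=\partial_mf-\partial_of.$$
The functions $u_m$ are $O(1/\ell)$ and do not involve $L_j$. By Lemma 3, with overwhelming probability neither $w$ nor $w^\circ$ is clipped at time $t$. On that event,
$$N(w_a-w_a^\circ)=\varphi(x^a)-\sum_bw_b^\circ\varphi(x^b)+O(\eta/\ell),$$
and hence
$$\mu_i-q_i=\sum_a(w_a^\circ-1/N)x_i^a+P[(x_i-q_i)\varphi]+O(\eta h_i/\ell).$$
The first sum satisfies both claimed bounds by Lemma 4, because $|w_a^\circ-1/N|\le3\eta/N$. Since $x_ix_m=\delta_{im}x_m$ within a locus,
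$$P[(x_i-q_i)\varphi]=\sum_{m\in L_j}D_{im}\,Pu_m+\sum_{m\in L_j}(\delta_{im}-q_i)\operatorname{Cov}_P(x_m,u_m).\tag{4}$$

For a landscape monomial, splitting off one factor at a time and applying Lemma 4 gives $Px^\alpha-q^\alpha=\tilde O(|\alpha|N^{-1/2})$. By (A1), $Pu_m-u_m(q)=\tilde O(\ell^{-1}N^{-1/2})$. The rows of $D$ sum to zero, so the first sum in (4) is $(D\nabla f)_i+\tilde O(h_i'\ell^{-1}N^{-1/2})$.

In the second sum, replacing $q_i$ by $q_i'$ costs $\tilde O(h_i'\ell^{-1}N^{-1/2})$, since $q_i-q_i'=\tilde O(h_i')$. The resulting sum satisfies both claimed bounds by Lemma 4, because $|\delta_{im}-q_i'|\sqrt{h_m'}\le\sqrt{h_i'}$.

The remainders total $\tilde O(h_i'(\eta+N^{-1/2})/\ell)$. This is within both bounds, since $N\le\ell^2$ and $\ell^{-1}N^{-1/2}\le\eta(\ell^{-1}+N^{-1})$. ■

**Proof of Lemma 6.** Let $Q_\tau$ be the empirical covariance matrix of generation $\tau$, and let $Q_\tau^w$ be the covariance matrix under the weights $w$. Two distinct loci follow the same parent choice with probability $1/2$, so
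$$\Sigma_\tau=\tfrac12Q_\tau^w+\tfrac12D(\mu_\tau)\preceq\tfrac\vartheta2Q_\tau+\tfrac12D(\mu_\tau).\tag{5}$$

We use the matrix Chernoff bound of Tropp (2012). Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, whose mean has norm at most $u$. The sum has norm above $3u/2$ with probability at most $de^{-u/10R}$.

Apply this to $N^{-1}\sum_a(x_{\tau+1}^a-\mu_\tau)(x_{\tau+1}^a-\mu_\tau)^\top\succeq Q_{\tau+1}$, with $R=2\ell/N$ and $u=\|\Sigma_\tau\|_{\rm op}+s\ell/N$. Since $\|D\|_{\rm op}\le1$, with overwhelming probability
$$\|Q_{\tau+1}\|_{\rm op}\le\tfrac45\|Q_\tau\|_{\rm op}+1+2s\ell/N.$$
Iterate from $\|Q_{t-s}\|_{\rm op}\le\ell$ and use (5). If $t<s$, start instead by applying the same inequality to the founders, whose covariance is $D(q^*)$. ■

**7.2. Proofs of Propositions and Theorems.**

**Proof of Proposition 1.** It suffices to treat the clipped process with $\varepsilon<\delta$. Put $R_t=1+\sum_{\tau<t}(r_\tau+\kappa_\tau)$. Call a sequence $(Z_t)$ *negligible* if, for every $\delta_1>0$, with probability tending to one,
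$$\Big|\sum_{\tau<t}Z_\tau\Big|\le\ell^{\delta_1}\eta R_t\quad\text{for all }t\le T.$$
Write $Z\lesssim B$ if $|Z|\le\ell^{\delta_1}B$ is overwhelming for every $\delta_1>0$. Each of the following conditions implies negligibility.

- **(N1)** $Z_t\lesssim\eta\sum_{\tau=t-2s}^t(r_\tau+\kappa_\tau)$.
- **(N2)** $Z_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E'Z_t=0$, and $\mathbb E'Z_t^2=\tilde O(\eta^2(r'+\kappa'))$.

For (N1), sum over $t$, noting that the $r_\tau+\kappa_\tau$ with $-2s\le\tau<0$ total $o(1)$. For (N2), fix a power of two $M\le\ell^6$ and discard the terms with $\sum_{\tau=-s}^{t-s}(r_\tau+\kappa_\tau)>M$. Along each residue class modulo $s+1$, the remaining terms are martingale differences with total variance at most $\ell^{o(1)}\eta^2M$. Apply Doob's inequality, with a union bound over the classes and the $O(\ln\ell)$ values of $M$. For each $t$, use the least $M\ge R_t$.

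*Step 1: setup.* We use the martingale decomposition of Gordin (1969). Put
$$g^t=\sum_{\tau=t}^T\mathbb E[f^\tau-\Psi\mid\mathcal E_{t-1}],\qquad d^t=f^t-\Psi+g^{t+1}-g^t,$$
ignoring constant terms. Then $\mathbb E[d^t\mid\mathcal E_{t-1}]=0$. Define the perturbed test function $W^t=W+\langle W,g^t\rangle$, which is determined by the environment. By (A2) and Lemma 1(b), $\|W^t-W\|_4\le C/\ell$.

Fix $t$, write $U=W^{t+1}$, and omit the index $t$ from $q,\mu,e,\xi,\Sigma,Q$. Steps 2–4 show that
$$U(q_{t+1})-U(q)-\langle U,f^t\rangle(q)-\frac1{2N}\operatorname{tr}(D\nabla^2U)(q)\tag{6}$$
is negligible.

Let $\hat h_i=\max_{t-2s\le\tau\le t}h_i(q_\tau)$ and $\hat r=\sum_i\hat h_i/(N\ell)$. Terms that are $\lesssim\eta\hat r$ satisfy (N1). Let $Q^\times$ be $Q$ with its within-locus entries set to zero. Lemmas 4 and 5, the bound (2), and $N\le\ell^{3/2}$ give
$$e_i\lesssim\eta\sqrt{\hat h_i/N},\quad \mu_i-q_i\lesssim\sqrt{\eta\hat h_i/N},\quad q_i-q_i'\lesssim\sqrt{\hat h_i/N},\quad Q^\times_{im}\lesssim\sqrt{\hat h_i/N}.\tag{7}$$
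The third bound comes from summing the selection and sampling increments over the last $s$ generations. By Lemma 1(a) and symmetry, for $n=2,3$,
$$\frac1N\sum_{i_1,\dots,i_n}U_{i_1\dots i_n}\sqrt{\hat h_{i_1}\hat h_{i_2}}\le C\hat r.\tag{8}$$

*Step 2: selection.* By Taylor's formula, (7) and (8),
$$U(\mu)-U(q)-\langle U,f^t\rangle(q)-Y_1\lesssim\eta\hat r,\qquad\text{where }Y_1=\nabla U(q')\cdot e.$$
Lemma 5 and Cauchy–Schwarz give $\mathbb E'Y_1^2=\tilde O(\eta^2r')$.

The entries of $e$ sum to zero on each locus. So in $Y_1$ we may replace $\partial_iU(q')$ by its deviation $u_i$ from the $q'$-weighted mean over the locus. These deviations satisfy $\sum_iq_i'u_i^2=\langle U,U\rangle(q')$. Lemma 5 now yields
$$\mathbb E'Y_1=\tilde O\Big(\eta(\ell^{-1}+N^{-1})\sqrt{H'\,\langle U,U\rangle(q')}\Big)=\tilde O\big(\eta(\kappa'+r')\big).$$
The last step uses $\langle U,U\rangle\le CH/\ell^2$ and $\langle U,U\rangle^{1/2}\le\langle W,W\rangle^{1/2}+C\sqrt H/\ell^2$. Thus $\mathbb E'Y_1$ satisfies (N1), and $Y_1-\mathbb E'Y_1$ satisfies (N2).

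*Step 3: the mean effect of sampling.* Given $\mathcal F_t$, the vector $\xi$ is an average of $N$ independent centred vectors. Its third moments involving coordinate $i$, and the fourth moment of $\xi_i$, are $O(h_i/N^2)$. Taylor's formula and Lemma 1(a) give
$$\mathbb E[U(q_{t+1})\mid\mathcal F_t]-U(\mu)=\frac1{2N}\operatorname{tr}\big(\Sigma\nabla^2U(\mu)\big)+O(r_t/N).$$
The remainder satisfies (N1), since $1/N\le\eta$. By (1) and the identity in (5),
$$\Sigma_{im}=D_{im}(q)+\tfrac12Q^\times_{im}+O\big(\eta\sqrt{h_ih_m}\big).$$
Discard the last term. Replace $\nabla^2U(\mu)$ by $\nabla^2U(q)$ against $D$, and by $\nabla^2U(q')$ against $Q^\times$. By (2), (7) and (8), each change is $\lesssim\eta\hat r$.

What remains is the trace term of (6), plus
$$Y_2=\frac1{4N}\operatorname{tr}\big(Q^\times\nabla^2U(q')\big).$$
Lemma 4 gives $\mathbb E'Y_2=\tilde O(r'/\ell)$ and $\mathbb E'Y_2^2=\tilde O(r'/N^2)$. So $Y_2$ is negligible.

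*Step 4: sampling fluctuations.* We verify (N2) for $Y_3=U(q_{t+1})-\mathbb E[U(q_{t+1})\mid\mathcal F_t]$. Let $z$ be one child, and write $q_{t+1}=\nu+(z-\mu)/N$. Given $\mathcal F_t$, the vectors $\nu$ and $z$ are independent, and
$$U(q_{t+1})=U(\nu)+\frac1N\nabla U(\nu)\cdot(z-\mu)+O\Big(\frac{|z-\mu|^2}{N^2\ell}\Big).$$
The conditional mean of $|z-\mu|^4$ is at most $C\ell H(q)$. The Efron–Stein inequality therefore gives
$$\mathbb E'Y_3^2\le\frac CN\,\mathbb E'\big[\nabla U(\nu)^\top\Sigma\,\nabla U(\nu)\big]+\tilde O(r'/N^2).$$

Split $\nabla U(\nu)=u+\tilde u$ with $u=\nabla U(q')$. By Lemma 4, $\sum_{i,m}|\mathbb E'Q^\times_{im}|=\tilde O(H')$. Together with (5), this gives $\mathbb E'[u^\top\Sigma u]/N=\tilde O(r'/\ell)$.

Next, $|\tilde u|\le C|\nu-q'|/\ell$, and $|\nu-q'|^2=\tilde O((\eta^2+1/N)H')$ by Lemma 2(a) and (2). Lemma 6 gives
$$\mathbb E'[\tilde u^\top\Sigma\tilde u]/N=\tilde O\big(r'(\ell^{-1}+N^{-1})(\eta^2+N^{-1})\big).$$
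Since $N^2\ge\ell$, all these terms are $\tilde O(\eta^2r')$. Hence (6) is negligible.

*Step 5: the environment.* Replacing $U$ by $W$ in the last two terms of (6) costs $O(H/\ell^3+H/(N\ell^2))=O(\eta r_t)$. Also $U-W^t=\langle W,g^{t+1}-g^t\rangle$. Therefore
$$W^{t+1}(q_{t+1})-W^t(q_t)-\mathcal LW(q_t)-\langle W,d^t\rangle(q_t)$$
is negligible.

The term $\langle W,d^t\rangle(q_t)$ has mean zero given $\mathcal E_{t-1}$ and generations $0,\dots,t$. By Cauchy–Schwarz and Lemma 1(a), its square is at most $C\kappa_t^2\le C\kappa_t/\ell$. The argument for (N2), in this filtration and with no lag, shows that it is negligible too.

Finally, sum over time. We have $|W^t-W|\le C/\ell$. The linear part of $W(q_0)-W(q^*)$ has variance $O(1/(N\ell))$, and the remainder has absolute mean $O(1/N)$. Both are $o(\eta)$ in probability. ■

**Proof of Theorem 1.** Put
$$\mathcal H_t=\sum_{\tau<t}r_\tau,\qquad\Delta_t=\sum_{\tau<t}\langle\Psi,\Psi\rangle(q_\tau),\qquad\theta_t=N\Delta_t/\ell.$$
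Work on the event that Proposition 1 holds, with $\delta=\gamma/2$, for the three functions $H/\ell$, $\Psi$ and $\ell V$. For each of them $\kappa_\tau\le C(N/\ell)r_\tau$, so the error is $O(\ell^{-\gamma/2}(1+\mathcal H_t))$. Also, Cauchy–Schwarz gives
$$\sum_{\tau<t}|\langle W,\Psi\rangle(q_\tau)|\le C\sqrt{\mathcal H_t\theta_t}.$$

First take $W=H/\ell$. Since $\operatorname{tr}(D\nabla^2H)=-2H$ and $0\le H\le\ell$, we get
$$\mathcal H_t\le1+C\sqrt{\mathcal H_t\theta_t}+o(1)(1+\mathcal H_t).$$
Hence
$$\mathcal H_t\le C(1+\theta_t).\tag{9}$$

Next take $W=\Psi$. Here $\mathcal L\Psi=\langle\Psi,\Psi\rangle$ and $\sum_{\tau<t}\kappa_\tau\le\sqrt{\mathcal H_t\theta_t}$. By (9), the error is $O(\ell^{-1/2+\gamma/2}(1+\theta_t))$. Thus
$$\Psi(q_t)-\bar\Psi=\big(1+O(\ell^{-\gamma/2})\big)\Delta_t+O(\ell^{-1/2+\gamma/2}).\tag{10}$$
The last term is $o(\min\{N/\ell,\ell/N\})$.

The range of $\Psi$ has length at most $2K$, so (10) gives $\Delta_T\le C$. Then (9) gives $\sum_{\tau<T}H(q_\tau)\le C\ell^3$. Before fixation $H\ge1/N$, so fixation occurs by time $C\ell^{9/2}<T$. In particular, $\Psi(q_T)=\Psi_S$ and $V(q_T)=0$.

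Finally take $W=\ell V$. Since $V(q^*)=\sigma^2$, Lemma 1(c) and (9) give
$$\ell\,\big|\sigma^2-\Delta_T/N\big|\le C\big(\sqrt{\theta_T}+\theta_T+\ell^{-\gamma/2}\big).\tag{11}$$

Choose $c_0=c_0(K)>0$ so that the right side is at most $1/(2K)$ when $\theta_T\le c_0$ and $\ell$ is large. If $\theta_T\le c_0$, then (A3) and (11) give $\Delta_T\ge N/(2K\ell)$. Otherwise $\Delta_T\ge c_0\ell/N$ by definition. With (10), this proves (a).

By Lemma 1(a) and (9), $\theta_T\le C(N/\ell)^2(1+\theta_T)$. If $N=o(\ell)$, it follows that $\theta_T=o(1)$. Then (11) gives $\Delta_T=(1+o(1))N\sigma^2$, and (10) proves (b). ■

**Proof of Theorem 2.** Changing one locus changes $\Psi$ by at most $2K/\ell$. McDiarmid's inequality and a union bound give (a).

For (b), reveal a uniform genotype locus by locus. This writes $S=\Psi(x)-\bar\Psi$ as a sum of martingale differences $d_j$ with $|d_j|\le C/\ell$. Let $\Omega$ be the sum of their conditional variances, so that $\mathbb E\Omega=\sigma^2$.

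Changing an earlier locus $j'$ changes $d_j$ by at most the sum of the absolute coefficients of the monomials of $\Psi$ that meet both loci. These amounts sum over $j$ to $O(1/\ell)$. So changing one locus changes $\Omega$ by $O(\ell^{-2})$, and for fixed $\delta>0$,
$$\mathbb P(|\Omega-\sigma^2|>\delta\sigma^2)\le2e^{-c\delta^2\ell}.$$

For $\lambda=o(\ell)$, the sum $B$ of the conditional log moment generating functions of the $\lambda d_j$ equals $(1+o(1))\lambda^2\Omega/2$, uniformly. Moreover $\mathbb Ee^{\lambda S-B}=1$. Both $e^{\lambda S}$ and $e^{\lambda S-B}$ are at most $e^{o(\ell)}$, so the exceptional event contributes $o(1)$ to their means. Hence
$$\ln\mathbb Ee^{\lambda S}=(1+o(1))\lambda^2\sigma^2/2+o(1).$$

Taking $\lambda=y\sqrt{\ln k}/\sigma$ shows that $S/(\sigma\sqrt{\ln k})$ has limiting cumulant function $y^2/2$ at speed $\ln k$. The Gärtner–Ellis theorem gives
$$\mathbb P\big(S>y\sigma\sqrt{\ln k}\big)=k^{-y^2/2+o(1)}\qquad(y>0).$$
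Part (b) follows from the independence of the founders. ■

**Proof of Theorem 3.** For (a), combine Theorem 1(a) with Theorem 2(a) at $y=\frac12c_1\min\{N/\ell,\ell/N\}$. Since $\ell y^2\to\infty$, the constant $c_2=c_1^2/(16K^2)$ suffices.

For (b), $\Psi_A$ is stochastically increasing in $k$, so we may assume $\ln k=(1\pm\delta+o(1))N^2\sigma^2/2$. This tends to infinity and is $o(\ell)$. By Theorem 2(b), $(\Psi_A-\bar\Psi)/(N\sigma^2)\to\sqrt{1\pm\delta}$ in probability. Compare with Theorem 1(b). ■

**Proof of Theorem 4.** We may assume $\lambda<1$. Choose $0<\gamma\le\min\{\alpha-1,\ 3/2-\alpha\}/10$ with $1-\alpha+2\gamma<(\lambda-1)/2$. Put
$$\omega=\ell^{1-\alpha+2\gamma},\quad\rho=\ell^{-\gamma/3},\quad t_1=\lfloor N\ell^{-\gamma}\rfloor,\quad d=\lceil2+3/\gamma\rceil,\quad n=\lfloor\ell/2d\rfloor.$$

All loci have two alleles. Code $dn$ of them by $y_j\in\{0,1\}$, split these into $d$ groups of size $n$, and let $Y_1,\dots,Y_d$ be the group averages. Code another $dn$ loci by $z_j=\pm1$, and split these into $n$ blocks of size $d$. Let $Z$ be the average over blocks of the product of the $z_j$ in the block. Any remaining loci are neutral. Set
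$$f^t=\Psi=\text{const}-\omega Y+Z\,Y_1\cdots Y_d,\qquad Y=Y_1+\dots+Y_d.$$
The norm $\|\Psi\|_6$ is bounded in terms of $d$. The two nonconstant terms are uncorrelated, so $\sigma^2\ge4^{-d}/n$. Thus (A1)–(A3) hold.

We show that $\Psi_S-\bar\Psi\le d\omega$ with probability tending to one. Since $\omega=o(\ell^{(\lambda-1)/2})$, Theorem 2(b) and monotonicity in $k$ then finish the proof. From now on, $y_j,z_j,Y,Z$ are evaluated at $q_t$.

*Up to time $t_1$.* Use (2) and Lemma 5 with $\varepsilon=\gamma$, and apply Burkholder's inequality along residue classes modulo $s+1$. With probability tending to one, for all $i$ and all $t\le t_1$,
$$\Big|q_{t,i}-\tfrac12-\sum_{\tau<t}(D\nabla\Psi)_i(q_\tau)\Big|\le\ell^{\gamma/10}\big(\sqrt{t_1/N}+t_1\eta/\ell\big)\le\rho.\tag{12}$$

The selection term for $z_j$ is at most $\max_{j'}|z_{j'}|^{d-1}/n$ in absolute value, and $t_1(3\rho)^{d-1}/n=o(\rho)$. By induction, $\max_j|z_j|\le3\rho$ up to time $t_1$. Hence $|Z|\le\omega/2$.

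The selection term for $y_j$ is then at most $-y_j(1-y_j)\omega/(2n)$. By (12), $y_j\le1/2+\rho$, and $y_j$ rises by at most $2\rho$ over any subinterval. It cannot stay above $\rho$ throughout, because $t_1\rho\omega/n\to\infty$. So $Y\le3d\rho$ at time $t_1$.

*After time $t_1$.* Whenever $Y\le4d\rho$, every product of $d-1$ of the group averages is at most $\omega$. At such times $\mathcal LY\le0$ and $\Psi(q_t)-\bar\Psi\le d\omega$. By (10) and (9), also $\mathcal H_t\le C\ell^{2\gamma}$.

Suppose $t_2\le T$ is the first time after $t_1$ with $Y>4d\rho$. Then $\mathcal H_{t_2}\le C\ell^{2\gamma}$ as well. Proposition 1, with $W=Y$ and $\delta=\gamma$, gives
$$Y(q_{t_2})\le3d\rho+C\ell^{-1/2+\gamma}(N/\ell)\,\ell^{2\gamma}=3d\rho+o(\rho),$$
a contradiction. So $Y\le4d\rho$ at time $T$. By Theorem 1, fixation has occurred by then, and $\Psi_S-\bar\Psi\le d\omega$. ■

**Proof of Proposition 2.** Take $\varepsilon<\gamma$. By (1), over $Ns$ generations the relative entropy of the clipped process with respect to the neutral process is $O(N^2s\eta^2)=o(1)$.

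Under neutrality $\mathbb EH(q_t)\le\ell(1-1/N)^t$, so fixation by time $Ns$ is overwhelming. The fixed genotype is then uniform, because the founder that supplies each locus is independent of the founders' alleles.

By Pinsker's inequality and Lemma 3, the law of $G$ in the true process is within $o(1)$ of uniform in total variation. An independent uniform genotype strictly beats $k$ others with probability at most $1/(k+1)$. ■

## REFERENCES

- Barton, N. H., A. M. Etheridge, and A. Véber (2017), The Infinitesimal Model: Definition, Derivation, and Implications, *Theoretical Population Biology*, 118, 50–73.
- Barton, N. H., and M. Turelli (2004), Effects of Genetic Drift on Variance Components under a General Model of Epistasis, *Evolution*, 58 (10), 2111–2132.
- Baum, E. B., D. Boneh, and C. Garrett (2001), Where Genetic Algorithms Excel, *Evolutionary Computation*, 9 (1), 93–124.
- Courau, P., A. Lambert, and E. Schertzer (2025), The Gene's-Eye View of Quantitative Genetics, arXiv:2502.12831.
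- Edhan, O., Z. Hellman, and D. Sherill-Rofe (2015), Sex and Portfolio Investment, Discussion Paper 683, Federmann Center for the Study of Rationality.
- Edhan, O., Z. Hellman, and D. Sherill-Rofe (2017), Sex with No Regrets: How Sexual Reproduction Uses a No Regret Learning Algorithm for Evolutionary Advantage, *Journal of Theoretical Biology*, 426, 67–81.
- Gordin, M. I. (1969), The Central Limit Theorem for Stationary Processes, *Soviet Mathematics Doklady*, 10, 1174–1176.
- Hledík, M., N. H. Barton, and G. Tkačik (2022), Accumulation and Maintenance of Information in Evolution, *Proceedings of the National Academy of Sciences*, 119 (36).
- Livnat, A., C. Papadimitriou, A. Rubinstein, G. Valiant, and A. Wan (2014), Satisfiability and Evolution, *Proceedings of FOCS 2014*; arXiv:1312.1983.
- Paixão, T., and N. H. Barton (2016), The Effect of Gene Interactions on the Long-Term Response to Selection, *Proceedings of the National Academy of Sciences*, 113 (16), 4422–4427.
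- Robertson, A. (1960), A Theory of Limits in Artificial Selection, *Proceedings of the Royal Society of London B*, 153, 234–249.
- Tropp, J. A. (2012), User-Friendly Tail Bounds for Sums of Random Matrices, *Foundations of Computational Mathematics*, 12, 389–434.
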